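# A FINER THREAD: ORDER-OPTIMAL ROTARY FREQUENCIES FOR RELATIVE POSITION RETRIEVAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Geometric RoPE separates $N=\lceil d^a\rceil$ positions in dimension $d$ with query–key margin $1-O_a(d^{-1/2})$. We determine the optimal order of this error for every $a>1$. It is $d^{-2/3}$ for $a\le 4/3$, $d^{a-2}$ for $4/3\le a\le 3/2$, and $d^{-1/2}$ for $a\ge 3/2$. The first two rates are attained by Quadric RoPE, an explicit allocation whose frequencies have their digits on an elliptic quadric. It improves on Geometric RoPE by a power of $d$ whenever $a<3/2$. Our matching lower bound holds for arbitrary keys and queries in the unit ball, even if each target competes only with earlier positions. Thus, at polynomial context lengths, abandoning rotations and imposing a causal mask together reduce the optimal error by at most a constant factor.

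## 1 INTRODUCTION

Rotary position embeddings (Su et al., 2024) encode position $j$ by applying the $j$th power of one orthogonal matrix to a seed vector. The rotation frequencies and the energy of the seed in each plane determine how well attention separates a target from other positions.

*The Fates' Spindle* (Anonymous, 2026) measures this separation by the worst query–key margin and proposes an allocation called Geometric RoPE. Its main guarantee, Theorem D.5, gives margin $1-O_a(d^{-1/2})$ for $N=\lceil d^a\rceil$ positions. The benchmark is the upper bound $1$, proved under the assumption that every position competes with every other. Call one minus the margin the *deficit*. Three questions remain:

1. *Can a rotary code have deficit of smaller order than $d^{-1/2}$?*
2. *What is the optimal order at each context length?*
3. *Does optimality survive a causal mask, which removes competitors?*

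We answer all three for polynomial context lengths. Our contributions are:

- **A better allocation.** Quadric RoPE has deficit $O(\max\{d^{-2/3},N/d^2\})$ for $N$ up to a constant multiple of $d^{3/2}$. To our knowledge, it is the first rotary code with deficit $o(d^{-1/2})$ when $N/d\to\infty$.
- **A matching bound under causal competition.** No choice of keys and queries does better by more than a constant factor, even when all later positions are masked.
- **The exact range in which Geometric RoPE is order-optimal.** Its deficit has the optimal order if and only if $a\ge3/2$. For $a<3/2$ it can be beaten by a power of $d$ even with equal energies.

## 2 PRELIMINARIES

### 2.1 THE MARGIN OBJECTIVE

Let keys $k_0,\dots,k_{N-1}$ and queries $q_0,\dots,q_{N-1}$ range over the unit ball of $\mathbb R^d$. Query $q_t$ should retrieve position $t$. Define

$$
\Gamma_{N,d}=\sup\ \min_{j\ne t}\ q_t^\top(k_t-k_j),\qquad
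\Gamma^{\rm c}_{N,d}=\sup\ \min_{j<t}\ q_t^\top(k_t-k_j),
$$

where the minima are over pairs $(j,t)$. The first quantity is the complete competition optimum of Anonymous (2026). The second is its causal counterpart.

### 2.2 ROTARY CODES

A *rotary code* in dimension $d$ consists of at most $d/2$ frequencies $\omega_r$ and energies $w_r>0$ with $\sum_r w_r=1$. Its keys and queries, padded with zeros if necessary, are

$$
q_j=k_j=\bigoplus_r\sqrt{w_r}\begin{pmatrix}\cos j\omega_r\\ \sin j\omega_r\end{pmatrix}.
$$

This is RoPE applied to a seed with energy $w_r$ in plane $r$. Its *kernel* is $F(\Delta)=\sum_r w_r\cos(\Delta\omega_r)$, and its deficit on $N$ positions is $\max_{0<\Delta<N}F(\Delta)$. Writing $\Gamma^{\rm rot}_{N,d}$ for the best rotary margin, we have

$$
\Gamma^{\rm rot}_{N,d}\le\Gamma_{N,d}\le\Gamma^{\rm c}_{N,d}.
$$

### 2.3 EXISTING GUARANTEES

Let $N\ge d\ge16$. Let $\kappa$ be the largest power of two not exceeding $d/2$, and let $\varrho\ge2$ be the least integer with $\kappa^\varrho>N$. Geometric RoPE uses $\kappa$ planes of equal energy and satisfies

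$$
|F(\Delta)|\le\frac{\varrho-1}{\sqrt\kappa}\le\frac{4\log N}{\sqrt d\,\log d}\qquad(0<\Delta<N).\tag{1}
$$

The first inequality is Theorem D.2 of Anonymous (2026), and also Lemma 1 of Andersson (2007a). The second follows from $\kappa>d/4$ and $\kappa^{\varrho-1}\le N$.

Erdős & Rényi (1957) showed that there are $n$ unimodular numbers with $|\sum_r z_r^\Delta|\le\sqrt{6n\log N}$ for $0<\Delta<N$. Taking $n=\lfloor d/2\rfloor$ gives

$$
1-\Gamma^{\rm rot}_{N,d}=O\big(\sqrt{\log N/d}\big).\tag{2}
$$

## 3 THE OPTIMAL MARGIN

### 3.1 THREE REGIMES

For $d\ge27$ and $N\ge3d$, put

$$
\psi(N,d)=\max\Big\{d^{-2/3},\ \min\Big\{\frac N{d^2},\,d^{-1/2}\Big\}\Big\}
=\begin{cases}
d^{-2/3},&N\le d^{4/3},\\
N/d^2,&d^{4/3}\le N\le d^{3/2},\\
d^{-1/2},&N\ge d^{3/2}.
\end{cases}
$$

**Theorem 1 (Optimal order of the deficit).** *There are absolute constants $c,C,d_0>0$ such that, for all $d\ge d_0$ and $N\ge3d$,*

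$$
c\,\psi(N,d)\ \le\ 1-\Gamma^{\rm c}_{N,d}\ \le\ 1-\Gamma_{N,d}\ \le\ 1-\Gamma^{\rm rot}_{N,d}\ \le\ C\min\Big\{\frac{\log N}{\log d},\sqrt{\log N}\Big\}\,\psi(N,d).
$$

*In particular, for each fixed $a>1$, all three deficits are $\Theta_a(\psi(N,d))$ throughout $3d\le N\le d^a$. Explicit rotary codes attain this order.*

The new parts are the rotary upper bound for $N\le d^{3/2}$ (Appendix A) and the causal lower bound (Appendix B). For $N>d^{3/2}$, the upper bound is (1) and (2).

**Table 1:** Order of the deficit at $N=\lceil d^a\rceil$. Every entry is tight up to constants depending on $a$.

| Range | Geometric RoPE | Best rotary code | Best causal code |
|---|---|---|---|
| $1<a\le4/3$ | $d^{-1/2}$ | $d^{-2/3}$ | $d^{-2/3}$ |
| $4/3<a<3/2$ | $d^{-1/2}$ | $d^{a-2}$ | $d^{a-2}$ |
| $a\ge3/2$ | $d^{-1/2}$ | $d^{-1/2}$ | $d^{-1/2}$ |

### 3.2 CONSEQUENCE FOR CAUSAL RETRIEVAL

In the XoM task of Anonymous (2026), a marker at position $i$ in a context of length $L$ retrieves position $i-d_m$. Each of the first $L-d_m$ positions occurs as a target and competes with all earlier positions. The optimal margin of the task, with keys depending only on position, therefore lies between $\Gamma^{\rm rot}_{L,d}$ and $\Gamma^{\rm c}_{L-d_m,d}$.

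If $6d\le L\le d^a$ and some offset satisfies $d_m\le L/2$, then $\psi(L-d_m,d)\ge\psi(L,d)/2$. For large $d$, the optimal margin is thus $1-\Theta_a(\psi(L,d))$. No complete competition assumption is needed.

## 4 DESIGNING ORDER-OPTIMAL FREQUENCIES

### 4.1 THE SQUARE ROOT BARRIER FOR GEOMETRIC ROPE

Bounds (1) and (2) control $|F|$, whereas retrieval is harmed only by positive values of $F$. This distinction matters. For $N\ge3d$, a bound $|F(\Delta)|\le\mu\le1/2$ on $0<\Delta<N$ forces a deficit of at least $1/(3d\mu)$ (Proposition C.1). Hence the actual deficit of Geometric RoPE is $\Theta_a(d^{-1/2})$, and a sharper analysis cannot improve its order. A better code must make some correlations much more negative.

### 4.2 QUADRIC ROPE

Fix an odd prime $p$, a quadratic nonresidue $\nu$ modulo $p$, and an integer $1\le h\le p$. Let $X$ be the set of nonzero $x\in\mathbb Z^4$ with

$$
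|x_1|<p/2,\qquad |x_2|,|x_3|<p,\qquad |x_4|<h,\qquad x_1x_2+x_3^2-\nu x_4^2\equiv0\pmod p.
$$

Give each $x\in X$ the weight

$$
W(x)=\Big(1-\frac{|x_2|}p\Big)\Big(1-\frac{|x_3|}p\Big)\Big(1-\frac{|x_4|}h\Big).
$$

*Quadric RoPE* has one plane for each pair $\{x,-x\}\subset X$, with

$$
\omega_x=2\pi\Big(\frac{x_1}p+\frac{x_2}{p^2}+\frac{x_3}{p^3}+\frac{x_4}{p^3h}\Big),\qquad
w_x=\frac{2W(x)}{(p-1)(ph+1)}.\tag{3}
$$

Theorem A.3 shows that it uses at most $8p^2h$ dimensions and has margin

$$
\gamma_{\rm Quad}\ge1-\frac1{ph+1}\qquad\text{for all }N\le p^3h.\tag{4}
$$

With $h=p$ and $d=8p^3$, the deficit is below $4d^{-2/3}$ on $d^{4/3}/16$ positions. Smaller values of $h$ cover the middle regime.

The quadric supplies the required one-sided Fourier bound, but only on $\mathbb F_p^4$, where a single element generates just $p$ positions. The weights $W$ transfer this bound to a cyclic group of order $p^3h$. They make the kernel at each nonzero offset a convex combination of nontrivial Fourier coefficients of the quadric, up to normalization. The large negative coefficients can then only help.

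### 4.3 EQUAL ENERGIES

A polynomial gain persists when all planes must have the same energy, as in Geometric RoPE. For fixed $1<a<3/2$ and $N=\lceil d^a\rceil$, Proposition C.2 gives such a code with deficit

$$
O_a\big(d^{-\sigma}\sqrt{\log d}\big),\qquad \sigma=\min\Big\{\frac47,\frac{4-a}5\Big\}>\frac12.\tag{5}
$$

## 5 LIMITATIONS

The improvement is asymptotic. We claim no gain at common head widths and report no training experiments. Theorem 1 does not determine leading constants or their growth with $a$, and it does not treat $2d<N<3d$. Its bounds need not match for superpolynomial $N$. Below $d^{3/2}$ our order-optimal codes use unequal energies, and we do not know the optimal order for equal energies.

## 6 CONCLUSION

At polynomial context lengths, the optimal deficit has three regimes, with transitions at $d^{4/3}$ and $d^{3/2}$. Quadric RoPE attains the first two and Geometric RoPE the third. Both are optimal in their ranges, up to constants, against arbitrary keys and queries under a causal mask.

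## 7 RELATED WORK

The margin objective and its use for frequency design come from Anonymous (2026). The frequencies of Geometric RoPE were used earlier by Andersson (2007a) for Turán's power sum problem, and both works rely on Katz (1989). Andersson (2007b) proves one-sided lower bounds for cosine sums, of which Proposition C.1 is a variant.

For spherical codes without the rotary constraint, Sidel'nikov (1971) and Cameron et al. (1978) give order $d^{4/3}$ vectors with inner products at most $O(d^{-2/3})$. Balla (2023) proves the corresponding lower bound, and the other terms of $\psi$ follow from the degree three bound of Levenshtein (1979). These results concern aligned queries under complete competition and do not provide frequency allocations. Räty et al. (2023) find three analogous regimes in lower bounds for the second eigenvalue of a regular graph. Lemma B.3 adapts their use of triangle counts, together with the positivity arguments of Levenshtein and Balla. Milo (2026) studies an ordered problem related to ours, proving rank bounds for matrices whose entries on one side of the diagonal are small in absolute value.

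Lemma A.2 is the classical two-weight property of the elliptic quadric (Bose, 1947; Calderbank & Kantor, 1986). Reading finite field coordinates as digits goes back at least to Erdős & Turán (1941). Lemma B.1 uses the iteration of Frank & Wolfe (1956), in the spirit of core-sets for enclosing balls (Bădoiu & Clarkson, 2003). What we add is a transfer to rotary codes that preserves one-sided bounds, and a reduction from causal retrieval to approximate spherical codes.

## REFERENCES

J. Andersson. On some power sum problems of Montgomery and Turán. arXiv:0706.4131, 2007a.

J. Andersson. Lower bounds in some power sum problems. arXiv:0704.1879, 2007b.

Anonymous. The Fates' Spindle: Rotation representation emerges for relative position in Transformer. Submitted to ICLR 2027, 2026.

M. Bădoiu and K. L. Clarkson. Smaller core-sets for balls. In *SODA*, 2003.

I. Balla. Small codes. arXiv:2305.19047, 2023.

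R. C. Bose. Mathematical theory of the symmetrical factorial design. *Sankhyā*, 8:107–166, 1947.

R. Calderbank and W. M. Kantor. The geometry of two-weight codes. *Bull. London Math. Soc.*, 18:97–122, 1986.

P. J. Cameron, J. M. Goethals, and J. J. Seidel. Strongly regular graphs having strongly regular subconstituents. *J. Algebra*, 55:257–280, 1978.

P. Erdős and A. Rényi. A probabilistic approach to problems of Diophantine approximation. *Illinois J. Math.*, 1:303–315, 1957.

P. Erdős and P. Turán. On a problem of Sidon in additive number theory, and on some related problems. *J. London Math. Soc.*, 16:212–215, 1941.

M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Res. Logist. Quart.*, 3:95–110, 1956.

A. J. Hoffman and H. W. Wielandt. The variation of the spectrum of a normal matrix. *Duke Math. J.*, 20:37–39, 1953.

N. M. Katz. An estimate for character sums. *J. Amer. Math. Soc.*, 2:197–200, 1989.

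V. I. Levenshtein. On bounds for packings in $n$-dimensional Euclidean space. *Soviet Math. Dokl.*, 20:417–421, 1979.

T. Milo. Perturbed triangular matrices have high rank: proof and applications. arXiv:2612.14876, 2026.

E. Räty, B. Sudakov, and I. Tomon. Positive discrepancy, MaxCut, and eigenvalues of graphs. arXiv:2311.02070, 2023.

V. M. Sidel'nikov. On mutual correlation of sequences. *Soviet Math. Dokl.*, 12:197–201, 1971.

J. Su, M. Ahmed, Y. Lu, S. Pan, W. Bo, and Y. Liu. RoFormer: Enhanced transformer with rotary position embedding. *Neurocomputing*, 568:127063, 2024.

# APPENDIX

## A QUADRIC ROPE

Write $e(u)=e^{2\pi\mathrm iu}$ and $e_p(u)=e(u/p)$. For $f:\mathbb F_p^n\to\mathbb R$, let $\hat f(\xi)=\sum_x f(x)e_p(\xi\cdot x)$. This transform is real when $f$ is even.

### A.1 FROM FINITE FIELDS TO A SINGLE ROTATION

**Lemma A.1 (One-sided transfer).** *Let $f:\mathbb F_p^n\to\mathbb R$ be even, with $\hat f(\xi)\le\lambda$ for all $\xi\ne0$. Choose integers $1\le\ell_1,\dots,\ell_n\le p$, and set $M=\ell_1\cdots\ell_n$ and $\alpha_i=1/(\ell_1\cdots\ell_i)$. Then every integer $\Delta$ not divisible by $M$ satisfies*

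$$
H(\Delta):=\sum_{\substack{x\in\mathbb Z^n\\ |x_i|<\ell_i}}f(x\bmod p)\,e(\Delta\,\alpha\cdot x)\prod_{i=1}^n\Big(1-\frac{|x_i|}{\ell_i}\Big)\ \le\ \lambda.
$$

*Proof.* Consider the Fejér kernels

$$
K_\ell(\theta)=\sum_{|y|<\ell}\Big(1-\frac{|y|}\ell\Big)e(y\theta)=\frac1\ell\Big|\sum_{y=0}^{\ell-1}e(y\theta)\Big|^2\ge0.
$$

Substituting $f(x)=p^{-n}\sum_\xi\hat f(\xi)e_p(-\xi\cdot x)$ gives

$$
H(\Delta)=\sum_{\xi\in\mathbb F_p^n}\pi_\Delta(\xi)\hat f(\xi),\qquad
\pi_\Delta(\xi)=\prod_{i=1}^n\frac1pK_{\ell_i}\Big(\Delta\alpha_i-\frac{\xi_i}p\Big)\ge0.
$$

Averaging $K_\ell(\theta-u/p)$ over $u\in\mathbb F_p$ retains only the terms with $p\mid y$. For $\ell\le p$, only $y=0$ remains. Hence $\sum_\xi\pi_\Delta(\xi)=1$.

Let $i$ be the first index with $\ell_1\cdots\ell_i\nmid\Delta$. Then $\Delta\alpha_i=m/\ell_i$ for an integer $m$ not divisible by $\ell_i$, so $K_{\ell_i}(\Delta\alpha_i)=0$. Therefore $\pi_\Delta(0)=0$, and $H(\Delta)$ is a convex combination of numbers that are at most $\lambda$. □

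### A.2 THE SPECTRUM OF THE QUADRIC

Let $Q(x)=x_1x_2+x_3^2-\nu x_4^2$, and let $f$ be the indicator of $\{x\in\mathbb F_p^4\setminus\{0\}:Q(x)=0\}$.

**Lemma A.2 (Classical two-weight property).** *For $\xi\ne0$, the value $\hat f(\xi)$ is either $p-1$ or $-(p^2-p+1)$.*

*Proof.* Let $\chi$ be the Legendre symbol and $g=\sum_y e_p(y^2)$, so that $g^2=\chi(-1)p$. For $t\ne0$, with division taken in $\mathbb F_p$,

$$
\sum_{x_1,x_2}e_p(tx_1x_2+\xi_1x_1+\xi_2x_2)=p\,e_p(-\xi_1\xi_2/t),\qquad
\sum_y e_p(ty^2+by)=\chi(t)\,g\,e_p\big(-b^2/(4t)\big).
$$

Since $\chi(t)\chi(-\nu t)g^2=-p$, these identities give

$$
\sum_x e_p\big(tQ(x)+\xi\cdot x\big)=-p^2e_p\big(-Q^*(\xi)/t\big),\qquad
Q^*(\xi)=\xi_1\xi_2+\frac{\xi_3^2}4-\frac{\xi_4^2}{4\nu}.
$$

Detect the condition $Q(x)=0$ by $p^{-1}\sum_t e_p(tQ(x))$. The term $t=0$ contributes nothing when $\xi\ne0$. Removing $x=0$ leaves

$$
\hat f(\xi)=-1-p\sum_{t\ne0}e_p\big(-Q^*(\xi)/t\big).
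$$

The last sum is $-1$ if $Q^*(\xi)\ne0$, and $p-1$ otherwise. □

### A.3 THE MARGIN CERTIFICATE

**Theorem A.3 (Finite certificate).** *The allocation (3) is a rotary code in at most $8p^2h$ dimensions. Its kernel satisfies $F(\Delta)\le1/(ph+1)$ whenever $p^3h\nmid\Delta$.*

*Proof.* Apply Lemma A.1 to $f$ with $(\ell_1,\dots,\ell_4)=(p,p,p,h)$ and $\lambda=p-1$.

The weights $1-|y|/p$ of the integers $|y|<p$ in any one residue class sum to one. Since $e(\Delta x_1/p)$ depends only on $x_1\bmod p$, we may merge the lifts of $x_1$ to obtain

$$
H(\Delta)=\sum_{x\in X}W(x)\cos(\Delta\omega_x)\le p-1\qquad(p^3h\nmid\Delta).
$$

Here we used $X=-X$.

Next, count the points of the support of $f$ with a given $x_4$.

- If $x_4\ne0$, then $\nu x_4^2-x_3^2$ is never zero. Each $x_3$ gives $p-1$ pairs $(x_1,x_2)$, for a total of $p(p-1)$.
- If $x_4=0$, the count is $(p-1)^2+(2p-1)-1=p^2-1$.

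Since $\sum_{0<|x_4|<h}(1-|x_4|/h)=h-1$,

$$
H(0)=p^2-1+(h-1)p(p-1)=(p-1)(ph+1).
$$

Thus the energies in (3) sum to one and $F=H/H(0)$, which gives the kernel bound.

The code has $|X|/2$ planes. Each of $x_2,x_3$ has at most two lifts, so its dimension is

$$
|X|\le4\big[p^2-1+2(h-1)p(p-1)\big]\le8p^2h.\qquad\square
$$

### A.4 CHOOSING THE PARAMETERS

**Theorem A.4 (Upper bound on the deficit).** *If $d\ge256$ and $3d\le N\le d^{3/2}$, an explicit rotary code has deficit at most $512\,\psi(N,d)$.*

*Proof.* Let $p_0=\max\{d^{1/3}/2,\,16N/d\}\ge48$. By Bertrand's postulate, choose a prime $p\in[p_0,2p_0]$, and set $h=\lfloor d/(8p^2)\rfloor$. Then $h\le p$, and

$$
\frac{16p}d\le\max\Big\{16d^{-2/3},\frac{512N}{d^2}\Big\}\le512\,\psi(N,d).
$$

It suffices to achieve deficit at most $16p/d$.

If $h\ge1$, then $h\ge d/(16p^2)$. Hence $8p^2h\le d$ and $p^3h\ge pd/16\ge N$. Theorem A.3 gives deficit less than $1/(ph)\le16p/d$.

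If $h=0$, then $p>\sqrt{d/8}$, so $16p/d>2/\sqrt d$. In (1) we have $\kappa^2>d^2/16\ge N$, so $\varrho=2$. Geometric RoPE then has deficit at most $2/\sqrt d$. □

Together with (1) and (2), this proves the last inequality of Theorem 1.

## B THE LOWER BOUND UNDER CAUSAL COMPETITION

In this appendix, $0<\varepsilon\le1/4$, and keys and queries in the unit ball satisfy

$$
q_t^\top(k_t-k_j)\ge1-\varepsilon\qquad(j<t).\tag{B.1}
$$

We first extract unit vectors whose positive correlations are $O(\varepsilon)$ on average. We then prove spherical code bounds that need only this averaged control.

### B.1 CONVEX HULLS OF KEYS

**Lemma B.1 (A short vector in every hull).** *The convex hull of any $n$ of the keys contains a point of squared norm at most $2\varepsilon+4/n$. Consequently, for every $u\in\mathbb R^d$, the $n$th largest of the numbers $u^\top k_j$ is at most $\|u\|\sqrt{2\varepsilon+4/n}$.*

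*Proof.* List the chosen keys as $y_1,\dots,y_n$ in order of position, and put $\gamma=1-\varepsilon$. By (B.1), each $y_i$ with $i\ge2$ has distance at least $\gamma$ from the convex hull of its predecessors.

Define probability measures by $\mu_1=\delta_{y_1}$ and

$$
\mu_i=(1-\eta_i)\mu_{i-1}+\eta_i\delta_{y_i},\qquad\eta_i=\frac2{i+1}.
$$

Let $m_i$ be the mean of $\mu_i$ and $V_i=\int\|y-m_i\|^2\,d\mu_i(y)$. Then

$$
V_i=(1-\eta_i)V_{i-1}+\eta_i(1-\eta_i)\|y_i-m_{i-1}\|^2.
$$

Thus $D_i=\gamma^2-V_i$ satisfies $D_1\le1$ and $D_i\le(1-\eta_i)D_{i-1}+\eta_i^2$. Induction gives $D_i\le4/(i+1)$, because

$$
\frac{i-1}{i+1}\cdot\frac4i+\frac4{(i+1)^2}\le\frac4{i+1}.
$$

Finally, $\|m_n\|^2\le1-V_n=1-\gamma^2+D_n\le2\varepsilon+4/n$.

For the second statement, apply the first to the $n$ keys with the largest values of $u^\top k_j$. The least of these values is at most $u^\top m_n$. □

### B.2 REMOVING THE QUERIES

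**Lemma B.2 (An approximate spherical code).** *Let $n_0=\lceil2/\varepsilon\rceil$, and suppose $T=N-2n_0\ge1$. There are unit vectors $v_1,\dots,v_T\in\mathbb R^d$ such that, for all $1\le n<t\le T$, the $n$th largest of the numbers $v_t^\top v_j$ with $j<t$ is at most*

$$
40\varepsilon+16\sqrt{\varepsilon/n}.
$$

*Proof.* By Lemma B.1, the hull of the first $n_0$ keys contains a point $o$ with $\|o\|\le2\sqrt\varepsilon$. Discard these keys. Among the rest, discard the $n_0$ keys with the largest values of $-o^\top k_j$. By Lemma B.1 again, each of the $T$ surviving keys has $-o^\top k_t\le4\varepsilon$.

For surviving $t$, put $z_t=k_t-o$ and $u_t=z_t-q_t$. Then $\|z_t\|^2\le1+12\varepsilon$. Since $o$ is a convex combination of earlier keys, (B.1) gives

$$
1-\varepsilon\le q_t^\top z_t\le\|z_t\|\le1+6\varepsilon.
$$

It follows that

$$
\|u_t\|^2\le(1+12\varepsilon)+1-2(1-\varepsilon)=14\varepsilon.
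$$

For surviving $j<t$, we have $q_t^\top z_j=q_t^\top z_t-q_t^\top(k_t-k_j)\le7\varepsilon$. Therefore

$$
z_t^\top z_j=q_t^\top z_j-u_t^\top o+u_t^\top k_j\le(7+\sqrt{56})\,\varepsilon+u_t^\top k_j.
$$

By Lemma B.1, the $n$th largest value of $u_t^\top k_j$ is at most $\sqrt{28}\,\varepsilon+\sqrt{56\varepsilon/n}$. So the $n$th largest value of $z_t^\top z_j$ is at most $20\varepsilon+8\sqrt{\varepsilon/n}$.

Normalize the $z_t$ and relabel them in order. Since $\|z_t\|\|z_j\|\ge(3/4)^2>1/2$, the bound at most doubles. □

### B.3 BOUNDS FOR APPROXIMATE SPHERICAL CODES

Let $G$ be the Gram matrix of $T$ unit vectors in $\mathbb R^d$. Write $G=I+P-A$, where $P$ and $A$ are the entrywise positive and negative parts of $G-I$. Set $S_r=\sum_{i,j}P_{ij}^r$.

**Lemma B.3 (Moments of the positive correlations).** *Suppose $T\ge2.9d$.*

*(i) We have $\sqrt{S_2}\ge Td^{-2/3}/14$.*

*(ii) If $S_2\le T^2/(10d)$, then $(T+S_1)(T+S_3)\ge T^4/(4d^2)$.*

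*Proof.* (i) Let $x$ and $y$ be the vectors of eigenvalues of $A$ and $I-G$, each in decreasing order. For real symmetric matrices, the Euclidean distance between these vectors is at most the Frobenius distance between the matrices (Hoffman & Wielandt, 1953). Since $A-(I-G)=P$,

$$
\|x-y\|_3\le\|x-y\|_2\le\sqrt{S_2}.
$$

The entries of $A$ are nonnegative, so $\operatorname{tr}A^3\ge0$. In terms of positive and negative parts, this says $\|x_-\|_3\le\|x_+\|_3$. Taking either part is coordinatewise 1-Lipschitz, so

$$
\|y_-\|_3\le\|y_+\|_3+2\sqrt{S_2}.
$$

Every $y_i$ is at most $1$, so $\|y_+\|_3\le T^{1/3}$. At least $T-d$ of the $y_i$ equal $1$, and $\sum_i y_i=0$. Thus $y_-$ has at most $d$ nonzero entries, with sum at least $T-d$. Hölder's inequality gives $\|y_-\|_3\ge(T-d)d^{-2/3}$. Since $d/T\le1/2.9$,

$$
2\sqrt{S_2}\ge Td^{-2/3}\Big(1-\frac dT-\Big(\frac dT\Big)^{2/3}\Big)\ge\frac{Td^{-2/3}}7.
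$$

(ii) For $r=1,3$, we have $\sum_{i,j}G_{ij}^r=\|\sum_i v_i^{\otimes r}\|^2\ge0$, where the $v_i$ are the given vectors. Hence $\sum_{i,j}A_{ij}^r\le T+S_r$.

Also $\sum_{i,j}G_{ij}^2\ge(\operatorname{tr}G)^2/d=T^2/d$, so

$$
\sum_{i,j}A_{ij}^2\ge\frac{T^2}d-T-S_2\ge\frac{T^2}{2d}.
$$

The claim follows from the Cauchy–Schwarz inequality $(\sum A_{ij}^2)^2\le(\sum A_{ij})(\sum A_{ij}^3)$. □

### B.4 COMPLETING THE LOWER BOUND

**Theorem B.4 (Causal optimality).** *There are absolute constants $c,d_0>0$ such that $\Gamma^{\rm c}_{N,d}\le1-c\,\psi(N,d)$ for all $d\ge d_0$ and $N\ge3d$.*

*Proof.* The vectors of Lemma B.2 satisfy

$$
S_r\le2T\sum_{n=1}^T\big(40\varepsilon+16\sqrt{\varepsilon/n}\big)^r.
$$

With absolute implied constants, this gives

$$
S_2=O\big(T^2\varepsilon^2+T\varepsilon(1+\log T)\big),\qquad
S_3=O\big(T^2\varepsilon^3+T\varepsilon^{3/2}\big).
$$

Moreover $S_1\le T\sqrt{S_2}$. So there is an absolute constant $B\ge1$ such that, whenever $T\varepsilon\ge1+\log T$,

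$$
S_1\le BT^2\varepsilon,\qquad S_2\le BT^2\varepsilon^2,\qquad S_3\le B(T^2\varepsilon^3+T).\tag{B.2}
$$

Set $c=1/(100B^2)$, and suppose that (B.1) holds with $\varepsilon=c\,\psi(N,d)$. By deleting final positions, we may assume $N\le\lceil d^{3/2}\rceil$. This does not change $\psi$.

We have $cd^{-2/3}\le\varepsilon\le cd^{-1/2}$, so $n_0=O(d^{2/3})$. For sufficiently large $d$, therefore,

$$
T\ge\tfrac{29}{30}N\ge2.9d,\qquad T\varepsilon\ge2.9\,c\,d^{1/3}\ge1+\log T.
$$

Thus (B.2) and Lemma B.3 apply.

If $\psi=d^{-2/3}$, Lemma B.3(i) gives $c\sqrt B\ge1/14$, contradicting the choice of $c$.

Otherwise $\psi\le N/d^2$. Since $S_2\le Bc^2T^2/d\le T^2/(10d)$, Lemma B.3(ii) and $T\varepsilon\ge1$ give

$$
\frac{T^4}{4d^2}\le2BT^2\varepsilon\cdot2B\,(T+T^2\varepsilon^3).
$$

Rearranging,

$$
1\le16B^2\Big(\frac{d^2\varepsilon}T+d^2\varepsilon^4\Big)\le16B^2(2c+c^4)\le48B^2c<1,
$$

which is again a contradiction. □

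This completes the proof of Theorem 1.

## C COMPARISON WITH GEOMETRIC ROPE

### C.1 THE COST OF A TWO-SIDED BOUND

**Proposition C.1 (Square root barrier; compare Andersson, 2007b, Theorem 1).** *Suppose $N\ge3d$ unit vectors in $\mathbb R^d$ have pairwise inner products in $[-\mu,s]$, where $0<\mu\le1/2$ and $s\le\mu$. Then $s\ge1/(3d\mu)$.*

*Proof.* Each such inner product $t$ satisfies $(s-t)(t+\mu)\ge0$, that is, $t^2\le s\mu-(\mu-s)t$.

The Gram matrix satisfies $\sum G_{ij}\ge0$ and $\sum G_{ij}^2\ge N^2/d$. Averaging over distinct pairs therefore gives

$$
\frac{N/d-1}{N-1}\le s\mu+\frac{\mu-s}{N-1}.
$$

Since $\mu-s\le2\mu\le1$, we obtain $s\mu\ge(N/d-2)/(N-1)\ge1/(3d)$. □

Taking $\mu$ from (1) proves the Geometric RoPE column of Table 1.

### C.2 ROUNDING TO EQUAL ENERGIES

**Proposition C.2 (Equal energies).** *Fix $1<a<3/2$ and let $N=\lceil d^a\rceil$. For large $d$, some rotary code with equal energies satisfies (5).*

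*Proof.* Let $d_1=\lceil d^{2-2\sigma}\rceil$, and note that

$$
2-2\sigma=\max\Big\{\frac67,\frac{2(a+1)}5\Big\}<1.
$$

Since $a<3(a+1)/5$, for large $d$ we have $256\le d_1\le d/4$ and $3d_1\le N\le d_1^{3/2}$. Theorem A.4 gives a code $(\omega_r,w_r)$ with $n\le d_1/2$ planes and deficit at most

$$
\varepsilon=512\max\{d_1^{-2/3},N/d_1^2\}=O(d^{-\sigma}).
$$

Round each $dw_r/4$ independently to an adjacent integer $m_r$, preserving its expectation. For each $\Delta$, the variable $m_r\cos(\Delta\omega_r)$ lies in an interval of length at most one. Hoeffding's inequality gives

$$
\Pr\Big[\sum_r\Big(m_r-\frac{dw_r}4\Big)\cos(\Delta\omega_r)>\sqrt{n\log N}\Big]\le N^{-2}.
$$

Some outcome avoids these events for all $0<\Delta<N$.

Use $m_r$ planes of frequency $\omega_r$, all with the same energy. Their total number differs from $d/4$ by at most $n$, so it lies in $[d/8,3d/8]$. The resulting deficit is at most

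$$
2\varepsilon+\frac{8\sqrt{n\log N}}d=O_a\big(d^{-\sigma}\sqrt{\log d}\big).\qquad\square
$$
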